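# Offloading One Class Makes Deep ReLU Classifiers Privately Learnable from Polynomially Many Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning with data offloading, the examples that may leave a device often belong to different classes from those that may not. We ask how much such data helps when the remaining examples require differential privacy. We consider binary labels, one non-sensitive class, and a countable input space with no bound on precision. Without offloading, even a threshold cannot be learned privately in this setting. We prove that, with offloading, ReLU classifiers with $W$ parameters and any depth are agnostically learnable under approximate privacy from $\mathrm{poly}(W)$ examples in total. No margin or norm assumption is needed. If exponentially many offloaded examples are available, then pure privacy, at constant accuracy and privacy level, needs only $O(WL\log W)$ protected examples and uploaded bits at depth $L$. This matches the VC-dimension bound for non-private learning. The second result rests on a polynomial partitioning theorem with near-linear dependence on the dimension in the exponent. Both learners are improper, and neither is computationally efficient.

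## I. Introduction

Federated learning (FL) trains a shared model on data held by many devices. When the devices are weak, part of their data can be offloaded to stronger nodes. Han, Fang, Hosseinalipour, Chiang and Brinton [1] develop this idea for space-air-ground networks. They divide each local dataset into a sensitive part, which stays on the ground, and a non-sensitive part, which air nodes and satellites may process.

### A. Motivation and Key Questions

The first application given for this division in [1] determines it *by class*: images of trees and traffic lights may be offloaded, while images of people may not. The benefit measured there is lower latency. Keeping a record on its device does not stop the trained model from revealing it, so it is natural to ask for differential privacy [2] as well.

This requirement meets a basic obstacle. Classes with infinite Littlestone dimension cannot be learned privately [3], and these include thresholds on the rationals and neural networks. Public examples drawn from the whole distribution remove the obstacle [4], [5]. Data offloaded by class is different, because it may never visit the region where the sensitive examples lie. Bassily, Moran and Nandi [6] showed that such data nevertheless suffices for halfspaces.

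Two questions follow. First, does offloading one class make deep networks privately learnable from polynomially many examples? Second, when offloaded data is plentiful, how few protected examples and uploaded bits are enough?

### B. Main Contributions

We study binary classification on any countable domain, such as $\mathbb Q^p$. The results cover all classes defined by polynomial sign tests on their parameters. For ReLU networks with $W$ parameters and $L$ layers, excess error $\alpha$ and constant confidence, they read as follows.

- **Polynomial sample complexity:** Under $(\varepsilon,\delta)$-privacy, $\tilde O(W^4/(\alpha\varepsilon)+W^2/\alpha^2)$ protected examples and $\tilde O(W^5/\alpha)$ offloaded examples suffice, suppressing factors of $\log(1/\delta)$ (Theorem 1).

- **Pure privacy at the non-private rate:** Put $b=WL\log(W/\alpha)$. Given $(W/\alpha)^{O(W)}$ offloaded examples, pure privacy needs $O(b/\alpha^2+b/(\alpha\varepsilon))$ protected examples and one upload of $O(b)$ bits (Theorem 2).

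- **Polynomial partitioning in high dimension:** Any absolutely continuous probability measure on $\mathbb R^d$ can be split into $\tilde O(kd/\eta)^d$ cells so that each hypersurface of degree $k$ meets cells of total mass at most $\eta$ (Theorem 3).

The learning results concern sample size and communication. We do not bound running time or latency, and the output need not be a network of the given architecture.

### C. Related Works

**Learning with one public class:** The closest work is [6], which introduced this privacy model and learned halfspaces in $\mathbb R^d$ from $\tilde O(d^2)$ examples. Linearizing a network gives a dimension exponential in its depth. One could instead use decompositions of algebraic arrangements [7]. Their known size is doubly exponential in the dimension, so selecting a cell by the exponential mechanism would cost exponentially many examples. Our contribution is the polynomial bound.

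**Private selection:** Lemma 2 is a form of the choosing mechanism [4], [8]. Lemma 3 adapts the recursion on scales of [4] to scores with several peaks. Removing one dimension at a time follows the private halfspace learners for finite grids [9], [10]. The random list in Theorem 2 is a data-dependent version of the probabilistic representations of [11].

**Containers and partitions:** Braverman, Kol, Moran and Saxena [12] enclose all halfspaces in $(d/\eta)^{O(d)}$ slightly larger sets. Extensions of such geometry to polynomials use linearization [13] or Guth–Katz partitioning [14], [15]. The standard proof of the latter loses a factor exponential in $d$ in the crossing bound, which leads to $\exp(\Omega(d^2))$ cells. We use Forster's transform [16] in place of the ham-sandwich theorem. Lemma 1 combines the variable elimination of [7] with an integration argument in the spirit of Thom's lemma and generalized Taylor formulas [17].

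Section II gives the model, and Sections III and IV describe the method. Section V states the guarantees, and Section VI concludes. Proofs are in the Appendix.

## II. Problem Setup

Let $X$ be countable and let $\mathcal D$ be an unknown distribution on $X\times\{0,1\}$. Label $0$ is non-sensitive. Let $\mu$ be the law of $x$ given $y=0$, chosen arbitrarily if that label never occurs. Write $\mathrm{err}(h)=\Pr_{\mathcal D}[h(x)\ne y]$.

The learner receives an *offloaded* sample $U\sim\mu^m$ and an independent *protected* sample $S\sim\mathcal D^n$. One party holds $S$; Remark 2 treats several devices. The learner $\mathsf A$ is *$(\varepsilon,\delta)$-private* if
$$\Pr[\mathsf A(U,S)\in\mathcal E]\le e^\varepsilon\Pr[\mathsf A(U,S')\in\mathcal E]+\delta$$
for all $U$, all events $\mathcal E$, and all $S,S'$ differing in one example. It is an *$(\alpha,\beta)$-learner* for $H$ if, for every $\mathcal D$, its output has error at most $\inf_{h\in H}\mathrm{err}(h)+\alpha$ with probability at least $1-\beta$.

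A class $H=\{h_\theta:\theta\in\mathbb R^d\}$ has *format* $(d,k,t,L)$, with all entries positive integers, if $h_\theta(x)$ is computed in $L$ rounds as follows. Each round reads the signs at $\theta$ of $t$ polynomials of degree at most $k$. These polynomials may depend arbitrarily on $x$ and on the earlier signs. The label is a function of $x$ and the signs. When $L=1$, we call the polynomials $P_{x,1},\dots,P_{x,t}$.

Consider a ReLU network with $W$ weights and biases, $L$ layers and a thresholded output. Once the activation pattern of the earlier layers is fixed, each pre-activation is a polynomial of degree at most $L$ in the parameters. The network therefore has format $(W,L,W,L)$. Listing all activation patterns shows that it also has format $(W,L,W2^W,1)$.

## III. Methodology Overview

Both learners rely on the inequality
$$\mathrm{err}(g)\le \mathrm{err}(h_\theta)+\mu(g\neq h_\theta)\qquad\text{whenever } g\ge h_\theta. \tag{1}$$
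Enlarging a classifier creates errors only on the class that can be offloaded.

The first learner uses $U$ to divide parameter space into cells. For any fixed $\theta$, the union of all classifiers in its cell is likely to be close to $h_\theta$ under $\mu$. There are far too many cells for the exponential mechanism, but their walls have degree at most $k$.

The parameters that fit $S$ well form only singly exponentially many connected components. If one component lies inside a cell, that cell can be selected privately. Otherwise a wall passes through a good parameter. We then select such a wall privately and restart on it with fresh offloaded data. The dimension drops at each restart, and the low degree of the walls keeps the number of components singly exponential.

The second learner uses more offloaded data to construct a short list of classifiers. The holder of $S$ then selects one index.

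## IV. Cell Construction and Private Search

In this section $H$ has format $(d,k,t,1)$. Let $N=\binom{d+k}{d}$ and let $v(\theta)\in\mathbb R^N$ list the monomials of degree at most $k$. We identify a polynomial with its coefficient vector, so $P(\theta)=\langle P,v(\theta)\rangle$.

### A. Anchor Vectors from Offloaded Data

For a semialgebraic curve $\gamma:\mathbb R\to\mathbb R^N$, define
$$\gamma_0=\gamma/\|\gamma\|_\infty,\qquad \gamma_{i+1}=\gamma_i'/\|\gamma_i'\|_\infty,$$
with value $0$ wherever the numerator is zero or undefined. These curves are bounded and semialgebraic, so they have one-sided limits everywhere, including at $\pm\infty$.

Call $s$ *regular* for $(\gamma,P)$ if, near $s$, the curves $\gamma_0,\dots,\gamma_N$ are $C^1$ and each $\langle P,\gamma_i\rangle$ has constant sign. All but finitely many points are regular.

Take $d$ batches $U_d,\dots,U_1$ of $m_0$ offloaded examples each. We build finite families $\Gamma_j$ of semialgebraic maps $\mathbb R^j\to\mathbb R^N$, starting with $\Gamma_d=\{v\}$.

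Given $\Gamma_j$ and $z\in\mathbb R^{j-1}$, let $R_x(z)$ be the finite set of points that are not regular for some pair $(\gamma(z,\cdot),P_{x,l})$ with $\gamma\in\Gamma_j$ and $l\le t$. A *selector* is a function sending $z$ to the $r$-th smallest element of $R_x(z)$, for fixed $r$ and $x\in U_j$. Its value is $0$ if that element does not exist.

Choose $a$ to be a selector or $-\infty$, and $b$ to be a selector or $+\infty$. Let $\Gamma_{j-1}$ consist of the maps
$$z\mapsto\pm\gamma_i(z,a(z)+),\qquad z\mapsto\pm\gamma_i(z,b(z)-),\qquad z\mapsto\gamma(z,a(z)), \tag{2}$$
for $\gamma\in\Gamma_j$ and $i<N$. Derivatives and limits are taken in the last variable, and the last map is omitted if $a=-\infty$.

The family $\Gamma_0$ is a set of vectors. Let $\Lambda$ be the union of these sets over all sequences of choices.

### B. The Cell Tree

Choose a finite set $\mathcal A_N$ of linear forms in $y\in\mathbb R^N$ whose weak inequalities define every cone generated by a subset of $\Lambda$. Given $\mathcal A_\ell$, rescale its members that involve $y_\ell$ to the form $y_\ell-g(y_1,\dots,y_{\ell-1})$. Let $\mathcal A_{\ell-1}$ contain the other members and all differences $g-g'$.

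A *cell* of level $\ell$ is a nonempty sign class of $\mathcal A_1\cup\dots\cup\mathcal A_\ell$. Cells are convex and relatively open. They form a tree with root $\mathbb R^N$ and leaves at level $N$.

The forms $y_\ell-g$ are the *splitters* of a cell $C$ of level $\ell-1$. They are linearly ordered on $C$, because their differences have constant sign there. Each child is thus cut from $C$ by at most two constraints, and every cell is defined by at most $2N$ constraints. Composing with $v$, we view splitters as polynomials of degree at most $k$.

For a leaf $C$, set $h_C(x)=1$ exactly when $h_\theta(x)=1$ for some $\theta$ with $v(\theta)\in C$.

### C. Private Search

Let $e(\theta)$ count the mistakes of $h_\theta$ on $S$. Put $e(A)=\min_{\theta\in A}e(\theta)$, with $e(\emptyset)=\infty$.

The learner maintains a number $\tau$ and an irreducible variety $Z\subseteq\mathbb C^d$ with real part $Z_{\mathbb R}$. For a cell $C$, let $C_Z=\{\theta\in Z_{\mathbb R}:v(\theta)\in C\}$, and let $\partial C_Z$ be its boundary in $Z_{\mathbb R}$. Call a splitter *active* if it does not vanish identically on $Z$. Let $T_C$ be the set of points of $C_Z$ where an active splitter of $C$ vanishes. Define
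$$s(C)=\min\{\tau+\Delta-e(C_Z),\ \ e(\partial C_Z)-\tau-\Delta,\ \ \tau+3\Delta-e(T_C)\}, \tag{3}$$
omitting the last term for leaves. Appendix A specifies $\Delta$, $\varepsilon_0$, and the private routines SELECT and SEARCH.

**Algorithm 1.**

1. Set $Z=\mathbb C^d$ and $\tau=e(\mathbb R^d)+\Delta+\mathrm{Lap}(1/\varepsilon_0)$.
2. Build a cell tree from $dm_0$ fresh offloaded examples. SELECT a cell $C$ with score (3). If $C$ is a leaf, output $h_C$.
3. Order the active splitters so that $G_1\ge\dots\ge G_J$ on $C_Z$. SEARCH for an index $r$ with score $\big(\tau+4\Delta-e(C_Z\cap\{G_r=0\})\big)_+$.
4. SELECT an irreducible component $Z'$ of $Z\cap\{G_r=0\}$ with score $\tau+5\Delta-e(Z'_{\mathbb R})$.
5. Replace $(Z,\tau)$ by $(Z',\tau+5\Delta)$ and return to Step 2.

If a routine returns the failure symbol $\bot$, output the constant $1$.

## V. Sample Complexity Analysis

Throughout, $X$ is countable, $\alpha,\beta,\delta\in(0,1/2]$ and $\varepsilon\in(0,1]$.

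**Theorem 1.** *Let $H$ have format $(d,k,t,1)$, and put*
$$\kappa=d^2\log(2k)+d\log(2t)+\log\frac1{\beta\delta}.$$
*Algorithm 1 is an $(\varepsilon,\delta)$-private $(\alpha,\beta)$-learner for $H$ with*
$$n=\tilde O\Big(\frac{d^2\kappa}{\alpha\varepsilon}+\frac{\kappa}{\alpha^2}\Big),\qquad m=\tilde O\Big(\frac{d^3\kappa}{\alpha}\Big).$$
*Here $\tilde O$ hides factors polylogarithmic in $\kappa/(\alpha\varepsilon)$.*

*Proof.* See Appendix A. ∎

For ReLU networks, $\kappa=O(W^2\log(2L)+\log\frac1{\beta\delta})$. Neither sample size depends on the precision of the inputs or weights.

**Theorem 2.** *Let $H$ have format $(d,k,t,L)$, and put $b=dL\log(dktL/\alpha)+\log(1/\beta)$. There is an $(\varepsilon,0)$-private $(\alpha,\beta)$-learner for $H$ with*
$$n=O\Big(\frac b{\alpha^2}+\frac b{\alpha\varepsilon}\Big),\qquad m=(ktL/\alpha)^{O(d)}\log\frac1\beta.$$
*The holder of $S$ receives a random list computed from $U$ and sends back an index of $O(b)$ bits.*

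*Proof.* See Appendix D. ∎

ReLU networks have VC dimension $O(WL\log W)$, and this bound is nearly tight [18]. For $\varepsilon\ge\alpha$, Theorem 2 therefore matches the usual non-private sample bound, up to replacing $\log W$ by $\log(W/\alpha)$. Its geometric ingredient is the following.

**Theorem 3.** *Let $\pi$ be an absolutely continuous probability measure on $\mathbb R^d$. Let $k\ge1$, $\eta\in(0,1/2]$ and $D=\lceil4kd/\eta\rceil$. There are $O(d\log D)$ nonzero polynomials of degree at most $D$ such that:*

1. *The complement of their zero sets has at most $(cD\log D)^d$ connected components, where $c$ is an absolute constant.*
2. *For every nonzero polynomial $P$ of degree at most $k$, the components that meet $\{P=0\}$ have total measure at most $\eta$.*

*Proof.* See Appendix C. ∎

**Remark 1.** The model of [6] provides one mixed sample. To obtain $U$, keep the label-$0$ examples among $O((m+\log\frac1\beta)/\alpha)$ additional draws, and output the constant $1$ if there are fewer than $m$. That output is accurate when $\Pr[y=0]\le\alpha$ and unlikely to occur otherwise. Theorem 1 thus gives a polynomial bound in that model too.

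**Remark 2.** Suppose that one $h_\theta$ labels all data correctly. Then $K$ devices with different sensitive distributions need no trusted aggregator. Each runs the learner with parameters $(\alpha/2K,\beta/K)$ on an equal mixture of its sensitive examples and fresh offloaded ones. The server takes the OR of the outputs. With probability at least $1-\beta$, this has error at most $\alpha$ under $\mu$ and under each sensitive distribution.

## VI. Conclusion and Future Directions

Offloading a single class turns private learning of deep ReLU classifiers at unbounded precision from an impossible task into one of polynomial sample complexity. We have not obtained pure privacy with both sample sizes polynomial: Theorem 1 needs $\delta>0$, and Theorem 2 uses exponentially many offloaded examples. That question remains open, as does the design of efficient learners for useful subclasses.

## Appendix

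We use composition of private mechanisms, the standard VC uniform convergence and $\varepsilon$-net bounds, and the following facts.

**(F1)** The sign classes of $s$ polynomials of degree at most $D$ on $\mathbb R^d$ have at most $(10sD)^d$ connected components in total [19, Ch. 7].

**(F2)** For $s\ge d$, such polynomials have at most $(8eDs/d)^d$ sign vectors, and the complement of their zero sets has at most $(4eDs/d)^d$ components. Hence format $(d,k,t,1)$ implies VC dimension $O(d\log(2kt))$ [20], [21].

**(F3)** Define the complexity $c\ge2$ of a semialgebraic set by the sum of the degrees of polynomials whose signs define it. Boolean operations at most add complexities. In $p$ variables, a projection, or the graph of the $r$-th smallest element of a finite fibre, has complexity at most $c^{2^{O(p)}}$. This follows from cylindrical decomposition [19, Chs. 5, 11].

**(F4)** An irreducible variety $Z\subseteq\mathbb C^d$ is defined by polynomials of degree at most $\deg Z$. If $G$ does not vanish identically on $Z$, the components of $Z\cap\{G=0\}$ have dimension $\dim Z-1$, and their degrees sum to at most $\deg G\cdot\deg Z$ [22].

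### A. Proof of Theorem 1

**Lemma 1.** *Every cell has at most $J_*$ splitters, where $\log^*J_*\le\log^*(dktm_0)+O(1)$. Fix $\theta$, $\mu$ and $\eta>0$. With probability at least $1-2d\exp(-\eta m_0)$ over the batches, the leaf $C$ containing $v(\theta)$ satisfies $\mu(h_C\ne h_\theta)\le2d\eta$.*

A *score* is a function of $S$ and an element of a finite set that changes by at most $1$ when one example is replaced. Fix $\varepsilon_0,\delta_0,\beta_0\in(0,1]$, and put
$$\Delta_0(E)=\frac2{\varepsilon_0}\ln\frac{6E}{\delta_0\beta_0}.$$

**Lemma 2 (SELECT).** *Suppose that, for every $S$, at most $E$ elements have positive score. There is an $(\varepsilon_0,\delta_0)$-private routine that returns $\bot$ or an element of positive score. If the maximum score is at least $\Delta_0(E)$, it returns $\bot$ with probability at most $\beta_0$.*

**Lemma 3 (SEARCH).** *Let $q\ge0$ be a score on $\{1,\dots,J\}$ whose superlevel sets, for every $S$, are unions of at most $E$ intervals, where $E\ge4$. Put $\rho=1+\log^*J$. There is a routine that accesses $S$ through $O(\rho)$ calls to SELECT. If $\max q\ge2^{c\rho}\Delta_0(E)$, for an absolute constant $c$, it returns an index of positive score with probability $1-O(\rho\beta_0)$.*

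These lemmas are proved in Appendix B.

**Counting components.** By (F4), each restart lowers $\dim Z$, and $\deg Z\le k^d$ throughout. If $Z$ is a point, every $T_C$ is empty, so only leaves can have positive score. There are therefore at most $d+1$ passes.

Also by (F4), $Z_{\mathbb R}$ is the zero set of one real polynomial of degree at most $2k^d$, obtained by summing squares. Each sublevel set of $e$ within $C_Z$ is thus a union of sign classes of at most $nt+2N+1$ polynomials. By (F1), it has at most
$$E_0=\big(20(nt+2N+1)k^d\big)^d$$
connected components.

Put $E=(N+1)E_0$ and $\rho=1+\log^*J_*$. The algorithm makes at most $M=O(d\rho)$ private calls. Set
$$\varepsilon_0=\frac\varepsilon M,\qquad\delta_0=\frac\delta M,\qquad\beta_0=\frac\beta{3M},\qquad\Delta=2^{c\rho}\Delta_0(E).$$

**Privacy.** Fix $U$ and the earlier outputs. All sets inside $e(\cdot)$ are then independent of $S$, so the functions in Algorithm 1 are scores. We check the remaining hypotheses for every $S$.

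In Step 2, let
$$\mathcal G=\{\theta\in Z_{\mathbb R}:e(\theta)\le\tau+\Delta\}.$$
If $s(C)>0$, then $\mathcal G$ meets $C_Z$ and avoids $\partial C_Z$. Hence
$$s(C)>0\ \Longrightarrow\ C_Z\text{ contains a whole component of }\mathcal G. \tag{4}$$
Cells of one level are disjoint, so at most $(N+1)E_0=E$ cells have positive score.

In Step 3, consider a connected subset of $C_Z$ containing zeros of $G_r$ and $G_{r'}$. If $r<r''<r'$, then $G_{r''}\le0$ at the first zero and $G_{r''}\ge0$ at the second. So $G_{r''}$ also has a zero in this subset. Each component of a sublevel set of $e$ therefore contributes one interval of indices, and Lemma 3 applies.

Step 4 has at most $k^d\le E$ candidates. Composition gives $(\varepsilon,\delta)$-privacy.

**Progress.** With probability at least $1-\beta_0$, the initial $\tau$ lies between $e(\mathbb R^d)$ and $e(\mathbb R^d)+2\Delta$. We show that the invariant $e(Z_{\mathbb R})\le\tau$ supplies every call with a score of at least $\Delta$.

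Take $\theta\in Z_{\mathbb R}$ with $e(\theta)\le\tau$, and follow the cells containing $v(\theta)$ from the root. The root has empty boundary. Descend for as long as $e(\partial C_Z)\ge\tau+2\Delta$, and let $C$ be the last such cell. If $C$ is a leaf, then $s(C)\ge\Delta$.

Otherwise the next cell $C'$ has a point $\theta'\in\partial C'_Z$ with $e(\theta')<\tau+2\Delta$. This point lies in the closure of $C_Z$ but not on its boundary, so it is interior to $C_Z$. Some active splitter of $C$ vanishes at $\theta'$. If none did, all splitters would have constant signs near $\theta'$ in $Z_{\mathbb R}$, contradicting $\theta'\in\partial C'_Z$. Thus $\theta'\in T_C$, and again $s(C)\ge\Delta$.

If the selected cell is not a leaf, its positive score gives $e(T_C)<\tau+3\Delta$. Step 3 then has a score above $\Delta$. Its output satisfies $e(Z_{\mathbb R}\cap\{G_r=0\})<\tau+4\Delta$, so Step 4 also has a score above $\Delta$. The output of Step 4 restores the invariant. Except with probability $\beta/3$, the algorithm ends at a leaf.

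**Accuracy.** Before the fresh batches of a pass are drawn, fix one representative in each component of $\mathcal G$. These points depend only on $S$, $Z$ and $\tau$. Take
$$\eta=\frac\alpha{4d},\qquad m_0=\Big\lceil\frac1\eta\ln\frac{6d(d+1)E_0}\beta\Big\rceil.$$
Except with probability $\beta/3$, Lemma 1 holds for all representatives in all passes.

By (4), the output leaf contains $v(\theta)$ for a representative $\theta$. Consequently
$$h_C\ge h_\theta,\qquad\mu(h_C\ne h_\theta)\le\frac\alpha2,\qquad e(\theta)\le e(\mathbb R^d)+(5d+3)\Delta.$$
By (F2), $O(\kappa/\alpha^2)$ examples make all empirical errors in $H$ accurate to within $\alpha/8$, except with probability $\beta/3$. If also $n\ge4(5d+3)\Delta/\alpha$, then (1) bounds the excess error by $\alpha$.

Finally, $\log E=O(d^2\log(2k)+d\log(2nt))$, and $2^{O(\rho)}$ is absorbed by $\tilde O$. Hence $\Delta=\tilde O(d\kappa/\varepsilon)$ and $m=(d+1)dm_0=\tilde O(d^3\kappa/\alpha)$. ∎

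### B. Proof of Lemmas

#### 1) Proof of Lemma 1

**One variable.** Suppose that every point of $I=(a,b)$ is regular for $(\gamma,P)$. Let $K$ be the cone generated by those vectors among $\pm\gamma_i(a+)$ and $\pm\gamma_i(b-)$, $i<N$, on which $P$ is nonnegative. It is closed and convex. We claim that
$$s\in I,\quad\langle P,\gamma(s)\rangle\ge0\quad\Longrightarrow\quad\gamma(s)\in K. \tag{5}$$

First, $\gamma_N=0$ on $I$. Near all but finitely many points, each $\gamma_i$ either vanishes or has a coordinate identically equal to $1$ or $-1$. That coordinate vanishes in $\gamma_{i+1}$, as do all coordinates that already vanished identically. After $N$ steps none is left. Continuity covers the exceptional points.

We now show by downward induction that $\sigma\gamma_i(I)\subseteq K$ whenever $\sigma=\pm1$ and $\langle P,\sigma\gamma_i\rangle\ge0$ on $I$. The case $i=N$ is clear.

For $i<N$, both endpoint limits of $\sigma\gamma_i$ are generators of $K$. The derivative $\gamma_i'$ is a nonnegative multiple of $\gamma_{i+1}$, on which $P$ has constant sign. By induction, either $\sigma\gamma_i'$ or $-\sigma\gamma_i'$ takes all its values in $K$. Use the corresponding identity in
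$$\sigma\gamma_i(s)=\sigma\gamma_i(a+)+\int_a^s\sigma\gamma_i'=\sigma\gamma_i(b-)+\int_s^b(-\sigma\gamma_i').$$
This completes the induction, and $i=0$ gives (5).

**Choosing the selectors.** For $j=d,\dots,1$, put $z=(\theta_1,\dots,\theta_{j-1})$ and $R=\bigcup_{x\in U_j}R_x(z)$. If $\theta_j\in R$, choose $a=b$ with $a(z)=\theta_j$. Otherwise choose $a(z)$ and $b(z)$ to be the neighbours of $\theta_j$ in $R\cup\{\pm\infty\}$. Call $x$ *lost* at this stage if $R_x(z)$ meets $(a(z),b(z))$.

Condition on the earlier batches, which fixes $\Gamma_j$. As $u$ varies, the sets
$$\{x:R_x(z)\cap(u,\theta_j]\ne\emptyset\}$$
form a chain. The intersection of those with measure above $\eta$ has measure at least $\eta$. So $U_j$ hits all of them except with probability $\exp(-\eta m_0)$. The same holds to the right of $\theta_j$. No member of $U_j$ is lost at stage $j$. Except with probability $2d\exp(-\eta m_0)$, the total lost measure is therefore at most $2d\eta$.

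Suppose that $x$ is never lost, and let $P\in\{\pm P_{x,l}\}$ satisfy $P(\theta)\ge0$. Consider a vector $\gamma(z,\theta_j)$ with $\gamma\in\Gamma_j$ on which $P$ is nonnegative. By (2) and (5), it is a nonnegative combination of vectors $\tilde\gamma(z)$, with $\tilde\gamma\in\Gamma_{j-1}$, on which $P$ is nonnegative. Iterating gives
$$v(\theta)\in\operatorname{cone}\{\lambda\in\Lambda:\langle P,\lambda\rangle\ge0\}.$$

The leaf $C$ lies in this cone, by the choice of $\mathcal A_N$. A nonnegative linear function on a relatively open convex set is either positive everywhere or zero everywhere. Hence every $P_{x,l}$ has constant sign on $C$, and $h_C(x)=h_\theta(x)$.

**Size.** We have $|\Gamma_j|\le(5N)^d$ and $d,k\le N$. One stage consists of a chain of $O(N)$ first-order definitions, each with $O(N)$ variables, a union of $t|\Gamma_j|$ sets, and the choice of selectors.

By (F3), all resulting sets have complexity at most $c_*=(2t)^{2^{N^{O(1)}}}$. In particular $|R_x(z)|\le c_*$, so
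$$|\Lambda|\le(m_0c_*+2)^{2d}(5N)^d.$$
We can take $|\mathcal A_N|\le2^{|\Lambda|}(2^{|\Lambda|}+N)$, and each elimination at most squares the number of forms. Since $N\le(k+1)^d$, the final bound is a tower of constant height over $dktm_0$. ∎

#### 2) Proof of Lemma 2

Give weight $\exp(\varepsilon_0q/2)$ to each element of score $q>0$, and weight $6E/\delta_0$ to $\bot$. Sample in proportion to weight. The bound on the probability of $\bot$ is immediate.

Let $S,S'$ be neighbours. An element with positive score under exactly one of them has score at most $1$ there. Such elements have total weight at most $2E$, which is $\delta_0/3$ times the weight of $\bot$. All other weights change by a factor of at most $e^{\varepsilon_0/2}\le2$. The normalizing constant therefore changes by a factor of at most $e^{\varepsilon_0/2}+\delta_0/3$, and
$$\Pr_S[\mathcal E]\le\frac{\delta_0}3+e^{\varepsilon_0/2}\Big(e^{\varepsilon_0/2}+\frac{\delta_0}3\Big)\Pr_{S'}[\mathcal E]\le e^{\varepsilon_0}\Pr_{S'}[\mathcal E]+\delta_0.\qquad∎$$

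#### 3) Proof of Lemma 3

Let $B(J,E)$ be the maximum score that the routine requires. For $J\le4$, call SELECT and take $B=\Delta_0(E)$.

Otherwise extend $q$ by zeros to $\{0,\dots,2^{J'}\}$, where $J'=\lceil\log_2(J+1)\rceil$. Put $u=B(J',7E^2)+\Delta_0(E)$. For a closed dyadic interval $I$, let $q_1(I)$ be the maximum of $q$ on $I$, and $q_2(I)$ its maximum on the endpoints. For $I$ of length at least $2$, let $q_3(I)$ be the maximum on the endpoints and midpoint, and define
$$f(I)=\min\{q_1(I)-3u,\ 3u-q_2(I),\ q_3(I)-u\}.$$

If $f(I)>0$, the interior of $I$ contains a whole maximal interval of $\{q>3u\}$. Thus at most $E$ dyadic intervals of each length have positive score. They all lie on at most $E$ nested chains, obtained by fixing one point in each maximal interval.

Along a chain $(I_h)$ with $|I_h|=2^h$, the value $q_1$ and both endpoints are monotone. Also $q_3(I_h)=\max\{q_2(I_h),q_2(I_{h-1})\}$. Any threshold condition on $f(I_h)$ therefore changes truth value at most $1+4E+8E$ times. It follows that the superlevel sets of
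$$q'(h)=\Big(\max_{|I|=2^h}f(I)-\Delta_0(E)\Big)_+,\qquad1\le h\le J',$$
are unions of at most $7E^2$ intervals.

The routine runs recursively on $q'$ to obtain $h$. It then calls SELECT with score $f$ on the intervals of length $2^h$. Finally, it calls SELECT with score $q$ on the endpoints and midpoint of the chosen interval.

Suppose that $\max q\ge4u$. Along a chain containing a maximizer, $q_2$ starts at $0$ and ends at a value of at least $4u$. Some interval on this chain has $q_2<2u\le q_3$, and hence $f\ge u$. The recursive call thus has a large enough score. Its success gives a score above $\Delta_0(E)$ to the second call, whose success gives a score above $u$ to the third.

We may therefore take $B(J,E)=4u$. The recursion has depth $O(\rho)$ and gives $B(J,E)\le2^{O(\rho)}\Delta_0(E)$. ∎

### C. Proof of Theorem 3

Let $w(\theta)\in\mathbb R^{N'}$ list the monomials of degree at most $D$, where $N'=\binom{D+d}d$. For an invertible matrix $A$, put $\Phi(\theta)=Aw(\theta)/\|Aw(\theta)\|$.

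**Isotropic position.** We first choose $A$ so that
$$\mathbb E_\pi\,\Phi\Phi^{\mathsf T}=I/N'. \tag{6}$$
This is Forster's transform [16], and we include the argument for measures.

Let $u=w/\|w\|$, and minimize $F(A)=\mathbb E\log\|Au\|$ subject to $\det A=1$. Every hyperplane through the origin has probability zero. By compactness, some $r\in(0,1)$ satisfies $\Pr[|\langle y,u\rangle|<r]\le1/(2N')$ for all unit vectors $y$.

Apply this to a top right singular vector of $A$. On the exceptional event, use $\|Au\|\ge\|A\|^{1-N'}$. We obtain $F(A)\ge\frac12\log\|A\|+\log r$, so the minimum is attained. Differentiating along $\exp(sB)A$, for traceless symmetric $B$, gives (6).

**Every hypersurface is far from most of the mass.** For nonzero $P$ of degree at most $k$, define the subspace
$$I_P=\{A^{-\mathsf T}(PR):\deg R\le D-k\}.$$
Its dimension is $\binom{D-k+d}d\ge(1-kd/D)N'$. Let $\psi_P(\theta)$ be the angle between $\Phi(\theta)$ and $I_P$. If $P(\theta)=0$, then $\psi_P(\theta)=90^\circ$. By (6),
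$$\mathbb E_\pi\sin^2\psi_P=\frac{\operatorname{codim}I_P}{N'}\le\frac\eta4. \tag{7}$$

**Cells of small angular diameter.** Draw independent standard Gaussian vectors $y_1,\dots,y_s$, and put $Q_j(\theta)=\langle y_j,Aw(\theta)\rangle$. If $\Phi(\theta)$ and $\Phi(\theta')$ are at least $30^\circ$ apart, each $Q_j$ gives them opposite signs with probability at least $1/6$.

By (F2), the sets of vectors that separate a pair have at most $(16eDs/d)^{2d}$ traces on any $2s$ vectors. The $\varepsilon$-net bound shows that some such pair remains unseparated with probability at most
$$2(16eDs/d)^{2d}\,2^{-s/12}.$$
This is below $1$ for some $s=O(d\log D)$. Fix a successful draw. The components of the complement of the zero sets have angular diameter at most $30^\circ$, and (F2) bounds their number by $(cD\log D)^d$.

Choose a centre $\theta_0$ in each component. Call $P$ *safe* for $(A,\theta_0)$ if $\psi_P(\theta_0)<60^\circ$. A safe polynomial has no zero in the component, so its sign there is constant. If $P$ is unsafe, then $\sin^2\psi_P\ge1/4$ throughout the component. By (7), the components where $P$ is unsafe have total measure at most $\eta$. ∎

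### D. Proof of Theorem 2

**Making the parameters generic.** Add a parameter $\sigma$. Replace each tested polynomial $P$ by the pair $P\pm\sigma$. Read the sign of $P$ as positive if both are positive, negative if both are negative, and zero otherwise. This defines classifiers $h_\vartheta$ for $\vartheta\in\mathbb R^{d+1}$. On any finite $Y\subseteq X$, each $h_\theta$ agrees with $h_\vartheta$ throughout some open ball, obtained by taking $\sigma>0$ small.

**A recursive partition.** Fix $U$, a finite $Y\supseteq U$, and a distribution on the restrictions $H|_Y$. Spread the mass of each restriction uniformly over such a ball, obtaining $\pi$.

Apply Appendix C with $\eta=\alpha/(32tL)$. Apply it again to the conditional measure in each component of positive mass, and continue for $L$ levels. There are at most $B$ leaves, where $\log B=O(dL\log(dktL/\alpha))$. A leaf determines matrices and centres $(A_\ell,\vartheta_\ell)_{\ell\le L}$.

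These data define a classifier $g$. On input $x$, simulate the $L$ rounds. If all $2t$ polynomials of round $\ell$ are safe for $(A_\ell,\vartheta_\ell)$, use their signs at $\vartheta_\ell$. Otherwise stop and output $1$. If no round stops, output the simulated label.

For every $\vartheta$ in the leaf, $g\ge h_\vartheta$, with equality wherever the simulation does not stop. For fixed $x$, the polynomials of round $\ell$ are determined by the node at level $\ell-1$. The probability of stopping, over $\vartheta\sim\pi$, is therefore at most $2tL\eta=\alpha/16$.

Say that $g$ *serves* $h$ on $Y$ if $g\ge h$ on $Y$ and they differ on at most an $\alpha/8$ fraction of $U$. By Markov's inequality, $h_\vartheta$ is served by its leaf with probability at least $1/2$. Some single leaf therefore serves a set of restrictions of mass at least $p=1/(2B)$.

**Minimax and a limit.** Let $\mathcal F$ be the closure in $\{0,1\}^X$ of all classifiers defined by such matrices and centres. The minimax theorem gives a distribution on $\mathcal F$ that serves every $h\in H$ on $Y$ with probability at least $p$.

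Let $Y$ increase to $X$, and take a weakly convergent subsequence on the compact space $\mathcal F$. Serving $h$ on a fixed finite set is a closed and open event. The limit $\lambda_U$ thus serves $h$ on each finite set with probability at least $p$. By continuity from above, the same holds on $X$.

**Generalization.** Safety is a polynomial inequality in $(A_\ell,\vartheta_\ell)$ of degree $O(N'^2+D)$. To see this, replace $A_\ell^{-\mathsf T}$ by the cofactor matrix, write the projection onto $I_P$ using its Gram matrix, and clear the positive Gram determinant.

Thus $g(x)$ is determined by the signs of at most $4tL3^{tL}$ polynomials in $L(N'^2+d+1)$ real parameters. Here $N'\le(O(k/\eta))^{d+1}$. Taking the closure adds no traces on finite sets, so (F2) gives
$$\mathrm{VC}(\mathcal F)\le(ktL/\alpha)^{O(d)}.$$

Fix $h\in H$ whose error is within $\alpha/4$ of the infimum. With the stated $m$, uniform convergence shows that every $g\in\mathcal F$ serving $h$ has $\mu(g\ne h)\le\alpha/4$, except with probability $\beta/3$.

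Draw a list of $\lceil p^{-1}\ln(3/\beta)\rceil$ classifiers from $\lambda_U$. Except with probability $\beta/3$, one serves $h$ on $X$. By (1), its excess error is at most $\alpha/2$.

The list is independent of $S$, and the logarithm of its size is $O(b)$. The exponential mechanism is an $(\varepsilon,0)$-private $(\alpha/2,\beta/3)$-learner for such a list with $O(b/\alpha^2+b/(\alpha\varepsilon))$ examples [23]. The holder of $S$ runs it and sends the selected index. ∎
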